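\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\OPT}{A^{\mathrm{OPT}}}

\begin{document}
\title{Anytime Source Task Selection Beyond Three Quarters\\ of the Budget-Aware Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In zero-shot transfer, policies are trained on a few source tasks, and each target task uses the best of them. When the training budget is unknown, one ordering of the sources must serve every budget. Cho, Li, Kim, and Wu compared the greedy ordering with the budget-aware optimum, assuming constant training performance and a symmetric linear generalization gap. We remove these assumptions. For every known performance model, we construct an ordering that attains at least $\sqrt{40\sqrt2-56}>0.754$ of the optimum at every budget, and we show that no deterministic rule can guarantee $0.776$. The guarantee holds for all monotone submodular objectives. The two results narrow the known range for the competitive ratio of incremental submodular maximization from $[1.25,1.373]$ to $[1.289,1.327]$. In the original model, with slope $\theta$ and a task range of length $L$, our ordering is the greedy one. There we show that the published $O(K^{-2})$ suboptimality bound fails at budget $K=17$, and we replace it by the sharp bound $\theta L^2/(36K)$ for $K\ge3$.
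\end{abstract}

\section{Introduction}

Training a reinforcement learning policy costs far more than evaluating it on a related task. Cho \textit{et al.}~\cite{ttl} use this observation in advisory autonomy, where tasks differ in how long a driver holds each piece of advice. They train at a few hold durations and transfer to the rest. Their Coarse-to-fine Temporal Transfer Learning (CTTL) is optimal in their model, but it needs the number $K$ of source tasks in advance. Their Greedy Temporal Transfer Learning (GTTL) may be stopped at any time. Their main guarantee \cite[Theorem~5]{ttl} concerns the loss from not knowing $K$, and states that
\begin{equation}\label{eq:old}
A^{\mathrm{CTTL}}_K-A^{\mathrm{GTTL}}_K\le
\begin{cases}
\theta L^2/(4K(K-1)), & K=2^i+1,\\
\theta L^2/(2(K-1)^2), & \text{otherwise.}
\end{cases}
\end{equation}
Here $A_K$ is the aggregate performance after $K$ trainings.

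The model behind \eqref{eq:old} requires all tasks to train equally well and all policies to degrade at one linear rate. The experiments in \cite{ttl} show irregular training performance, and the authors leave weaker assumptions to future work. Without any assumption on the shape of the model, greedy selection guarantees only a fraction $1-1/e$ of the optimum. The best general guarantee we know of is $1/1.373\approx0.728$ \cite{better}.

We make three contributions.
\begin{itemize}
\item We introduce \emph{Backtracking Temporal Transfer Learning} (BTTL). It attains more than $0.754$ of the optimum at every budget, for arbitrary training performance, generalization gaps, and task weights.
\item We prove that no deterministic rule can guarantee more than $121/156<0.776$.
\item In the model of \cite{ttl}, we prove the sharp bound $\theta L^2/(36K)$ for $K\ge3$. It is smaller than \eqref{eq:old} for $3\le K\le16$. At $K=17$, the bound \eqref{eq:old} is false.
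\end{itemize}

\section{Related Work}

\subsection{Source Task Selection}
The problem and the objective studied here come from \cite{ttl}. Model-Based Transfer Learning \cite{mbtl} learns a nonconstant training performance, and bounds its regret against the best single choice at each step. A later paper \cite{complexity} uses set cover to count the sources needed for a given tolerance. We keep the benchmark of \cite{ttl}, which is the best set of $K$ sources.

\subsection{Greedy Location on an Interval}
In the model of \cite{ttl}, GTTL greedily minimizes the mean distance to the selected points. Brancolini \textit{et al.}~\cite{bbss} studied the same sequence earlier. They derived its bisection and trisection rules and proved that it is not asymptotically optimal. Luschgy and Pag\`es~\cite{lp} established convergence rates for general distributions. Our addition in this setting is the sharp constant valid for all $K\ge3$.

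\subsection{Incremental Maximization}
The greedy guarantee $1-1/e$ is classical, and it is tight \cite{cfn,nwf}. It rises to a tight $3/4$ for coverage by halfplanes \cite{bkl}, and the factor $3/4$ also holds for coverage by intervals \cite{hc}. Bienkowski \textit{et al.}~\cite{better} were the first to beat greedy for all monotone submodular functions. Their adaptive scaling algorithm has competitive ratio $1.373$, and they prove a deterministic lower bound of $1.25$. The competitive ratio is the reciprocal of the guaranteed fraction. Table~\ref{tab:compare} compares these results with ours.

Concatenating optimal sets of growing size, each in a good internal order, is the scaling approach of Bernstein \textit{et al.}~\cite{bdgh}. Choosing the sizes from the curve of optimal values and a target ratio appears in Disser \textit{et al.}~\cite{dksw}. We use both ideas. The new ingredients are a rule that keeps two competing partial orderings and an invariant that links them.

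\begin{table}[ht]
\caption{Fraction of the Optimum Guaranteed at Every Budget}
\label{tab:compare}
\centering
\begin{tabular}{llcc}
\hline
Method & Objective & Guarantee & Limit for deterministic rules\\
\hline
Greedy \cite{nwf} & monotone submodular & $0.632$ & \\
Greedy \cite{bkl,hc} & halfplane or interval coverage & $0.750$ & \\
Adaptive scaling \cite{better} & monotone submodular & $0.728$ & $0.800$\\
This paper & monotone submodular & $\mathbf{0.754}$ & $\mathbf{0.776}$\\
\hline
\end{tabular}
\end{table}

\section{Backtracking Temporal Transfer Learning}

\subsection{Problem Definitions}

\textbf{Aggregate performance.}
Let $J(s,\delta)\ge0$ be the performance on target $\delta$ of the policy trained on source $s$. Targets are weighted by a measure $\mu$, and each $J(s,\cdot)$ is integrable. For a finite set $S$ of sources, put
\[
A(S)=\int\max_{s\in S}J(s,\delta)\,\mathrm d\mu(\delta),\qquad A(\emptyset)=0,
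\qquad \OPT_K=\max_{|S|\le K}A(S).
\]
The gain from adding $s$ to $S$ is the integral of the positive part of $J(s,\cdot)-\max_{s'\in S}J(s',\cdot)$. It is nonnegative and does not increase as $S$ grows. Thus $A$ is monotone and submodular.

\begin{definition}[Anytime source task selection]
Let $N$ be an upper limit on the budget, such as the number of available tasks. We seek one list of sources whose first $K$ entries have aggregate performance close to $\OPT_K$ for every $K\le N$.
\end{definition}

None of our constants depends on $N$. GTTL builds its list by always appending a source of largest gain. Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\caption{Notation}
\label{tab:notation}
\centering
\begin{tabular}{cl}
\hline
Symbol & Meaning\\
\hline
$F(m)$ & $\OPT_{\min(m,N)}$, for integers $m\ge0$\\
$O_m$ & a set of at most $m$ sources with $A(O_m)=F(m)$\\
$r$ & $4\sqrt2-5=0.65685\ldots$\\
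$M$ & $\sqrt r=0.81046\ldots$\\
$c$ & $\sqrt{1-r^2}=\sqrt{40\sqrt2-56}=0.75401\ldots$\\
$q(a)$ & $\min\{0.94,\ 1.075-a^2/2\}$\\
\hline
\end{tabular}
\end{table}

\subsection{Modeling Assumptions}

Our general guarantee needs one assumption.

\begin{assumption}[Known performance model]\label{as:known}
The function $A$ is fixed and known to the planner. The maxima defining $\OPT_K$ and the greedy steps are attained.
\end{assumption}

Attainment is automatic when there are finitely many sources. We also take $F(1)>0$, since otherwise $A$ vanishes. The next assumption is the model of \cite{ttl}. It is used only where stated.

\begin{assumption}[Uniform linear model]\label{as:linear}
Sources and targets range over an interval of length $L$, the measure $\mu$ is Lebesgue measure, and $J(s,\delta)=J^*-\theta|s-\delta|$ with $J^*\ge\theta L>0$.
\end{assumption}

Under Assumption~\ref{as:linear}, CTTL is optimal and $\OPT_K=A^{\mathrm{CTTL}}_K=J^*L-\theta L^2/(4K)$ \cite[Lemma~4]{ttl}.

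\subsection{Strategy for Source Task Selection}

We build lists from blocks $O_m$. Repeated entries are allowed during planning, and the value of a list is the value of $A$ on its set of entries.

\begin{definition}[Checkpoint]
A checkpoint $P=(t,v)$ consists of a list of $t$ sources and a number $v\ge cF(t)$. The whole list must have value at least $v$, and its first $m$ entries must have value at least $cF(m)$ for each $m\le t$. The checkpoint is \emph{final} if $v\ge cF(N)$.
\end{definition}

The list of a final checkpoint attains the fraction $c$ at every budget. If $P$ is not final, then $t<N$, and we define its \emph{required slope}
\[
\sigma(P)=\max_{t<m\le N}\frac{cF(m)-v}{m-t}>0 .
\]
Let $x(P)$ be a maximizing budget. Then $F(x(P))>v/c$, and
\begin{equation}\label{eq:line}
cF(m)\le v+\sigma(P)(m-t)\qquad\text{for all } m\ge t.
\end{equation}

\begin{lemma}[Extending a checkpoint]\label{lem:extend}
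Let $P=(t,v)$ be a nonfinal checkpoint, and let $z\ge1$ satisfy
\begin{equation}\label{eq:reach}
F(z)\ge v+\sigma(P)z .
\end{equation}
Append the sources of $O_z$ in greedy order, padding with repeats to $z$ entries. The result is a checkpoint $P\oplus z:=(t+z,F(z))$.
\end{lemma}
\begin{proof}
The $z$ gains are nonincreasing by submodularity. The value is at least $v$ before them and at least $F(z)$ after them. After $j$ of them it is therefore at least
\[
v+\frac jz\bigl(F(z)-v\bigr)\ge v+\sigma(P)j\ge cF(t+j).
\]
The case $j=z$ also gives $F(z)\ge cF(t+z)$.
\end{proof}

Every block delays the blocks after it, and this delay can make \eqref{eq:reach} fail. Algorithm~\ref{alg} therefore keeps two checkpoints, an earlier one $P$ and a later one $Q$. The later one determines the next block. The block is attached to the earlier one whenever \eqref{eq:reach} permits. The list of $Q$ need not extend the list of $P$. All backtracking takes place before training, so no trained policy is discarded.

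\begin{algorithm}[ht]
\caption{Backtracking Temporal Transfer Learning (BTTL)}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Objective $A$ and budget limit $N$
\IF{the greedy list attains $cF(K)$ at every $K\le N$}
\RETURN the greedy list
\ENDIF
\STATE $P\gets(0,0)$ with the empty list; \ $Q\gets P\oplus1$
\WHILE{$Q$ is not final}
\STATE Write $P=(t,v)$, \ $\sigma=\sigma(P)$, \ $x=x(Q)$
\IF{$F(x)<v+\sigma x$}
\STATE $(P,Q)\gets(Q,\ Q\oplus x)$ \hfill (advance)
\ELSIF{$\sigma(t+x)\le M\sqrt{F(x)^2-v^2}$}
\STATE $(P,Q)\gets(P,\ P\oplus x)$ \hfill (replace)
\ELSE
\STATE $(P,Q)\gets(Q,\ P\oplus x)$ \hfill (overtake)
\ENDIF
\ENDWHILE
\RETURN the list of $Q$ with repeats deleted, continued greedily
\end{algorithmic}
\end{algorithm}

BTTL needs the optimal sets $O_m$. On a finite one-dimensional task grid with a linear gap and arbitrary training performance, each source serves an interval of targets. Dynamic programming over partitions into intervals then finds the $O_m$ in polynomial time. For arbitrary $J$, finding them includes maximum coverage, where beating $1-1/e$ by a constant is NP-hard \cite{feige}. We claim no polynomial running time in that generality.

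\subsection{Theoretical Analysis}

We must show that each extension in Algorithm~\ref{alg} satisfies \eqref{eq:reach}. The following invariant ensures this.

\begin{definition}[Admissible pair]
Let $P=(t,v)$ be a nonfinal checkpoint, and let $Q=(T,V)$ be a checkpoint with $T>t$. Put
\[
a=\frac vV,\qquad \beta=\frac{\sigma(P)\,T}{V},\qquad \gamma=\frac{\sigma(P)\,(T+t)}{V}.
\]
The pair $(P,Q)$ is \emph{admissible} if
\[
\text{(i) } a\le c,\qquad
\text{(ii) } \beta\le M\sqrt{1-a^2},\qquad
\text{(iii) } \gamma\le q(a).
\]
\end{definition}

Condition (ii) guarantees that the next block can be attached to $Q$ whenever it cannot be attached to $P$. Condition (iii) allows (ii) to survive repeated overtaking.

\begin{lemma}[Preservation of admissibility]\label{lem:inv}
Suppose that $(P,Q)$ is admissible and $Q$ is not final. Then the extension made in the next iteration satisfies \eqref{eq:reach}, and the new pair is admissible.
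\end{lemma}

Appendix~\ref{app:inv} gives the proof.

\subsection{Bounded Suboptimality}

\begin{theorem}[Suboptimality for arbitrary performance models]\label{thm:main}
Under Assumption~\ref{as:known}, BTTL terminates and
\[
A^{\mathrm{BTTL}}_K\ \ge\ \sqrt{40\sqrt2-56}\;\OPT_K\qquad\text{for all }1\le K\le N.
\]
The same holds for every monotone submodular function $A$ on a finite set with $A(\emptyset)=0$. In particular, every such function has an ordering with competitive ratio at most $1/c<1.327$.
\end{theorem}
\begin{proof}
The claim is immediate if the greedy list is returned. Otherwise, submodularity gives $F(m)\le mF(1)$, so $P=(0,0)$ has $\sigma(P)=cF(1)$. Hence $Q=P\oplus1$ is a checkpoint. This pair has $a=0$ and $\beta=\gamma=c$, so it is admissible.

By Lemma~\ref{lem:inv}, all later pairs are admissible. Each iteration multiplies $V$ by more than $1/c$, while $V\le F(N)$. The loop therefore ends at a final checkpoint. Deleting repeats and appending sources cannot lower the value of any prefix. The argument has used only monotonicity and submodularity of $A$.
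\end{proof}

In the original model the suboptimality also tends to zero, and we can give its sharp constant.

\begin{theorem}[Suboptimality in the uniform linear model]\label{thm:linear}
Under Assumption~\ref{as:linear}, BTTL returns the greedy list, and
\[
A^{\mathrm{CTTL}}_K-A^{\mathrm{GTTL}}_K\le\frac{\theta L^2}{36K}\qquad\text{for all }K\ge3,
\]
with equality for $K=4,5,6$. The difference is $0$ for $K=1$ and $\theta L^2/24$ for $K=2$. For $K=17$ it equals $\bigl(\frac{253}{15552}-\frac1{68}\bigr)\theta L^2$, which exceeds the bound $\theta L^2/1088$ in \eqref{eq:old}.
\end{theorem}

Appendix~\ref{app:linear} gives the proof. The error in \eqref{eq:old} comes from \cite[Lemma~2]{ttl}, which asserts that greedy selection dominates a dyadic comparison sequence. Optimality of each step does not imply this, because the two sequences have different histories. The order $1/K$ cannot be improved. Indeed, by \cite[Theorem~4.9]{bbss}, $K$ times the difference has no limit, so it does not tend to zero.

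\section{Worst-Case Instances}

\subsection{A Limit for Greedy Selection}
GTTL can fall below the guarantee of Theorem~\ref{thm:main} even with constant training performance and a symmetric linear gap. Take $J(s,\delta)=2-|s-\delta|$ on $[0,2]$, and let $\mu$ consist of unit masses at $0$ and $2$. Every single source has value $2$, so GTTL may start at the midpoint. Its second step then reaches $3$, whereas the two endpoints together have value $4$.

\subsection{A Limit for Every Ordering}

\begin{theorem}[Unavoidable suboptimality]\label{thm:lower}
There is a model with $14$ sources and $J\in\{0,1\}$ in which every ordering attains at most $\frac{121}{156}\OPT_K$ for some $K\in\{1,4,9\}$. Hence no deterministic competitive ratio below $156/121>1.289$ is possible, even for weighted coverage functions.
\end{theorem}

The budgets $1$ and $4$ force choices that are too costly at budget $9$. Appendix~\ref{app:lower} gives the construction.

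\section{Conclusion}
One ordering of the source tasks can keep more than three quarters of the budget-aware optimum at every budget, whatever the shape of the generalization gap. The best universal fraction lies between $0.754$ and $0.776$, and we have not determined its exact value. Leaving blocks unfinished may raise the lower end. Our guarantees concern a model known before training, and extending them to a model learned during training remains open.

\appendices

\section{Proof for Lemma~\ref{lem:inv}}\label{app:inv}

We begin with an observation. \emph{Suppose that $Q=P\oplus z$, where $z>t$ satisfies \eqref{eq:reach}. Then (ii) implies (iii).}

To see this, put $e=\sigma(P)t/V$, so that $\gamma=\beta+e$ and $\sigma(P)z/V=\beta-e$. Dividing \eqref{eq:line} at $m=z$ and \eqref{eq:reach} by $V=F(z)$ gives
\[
c\le a+\beta-2e,\qquad a+\beta-e\le1 .
\]
Thus $e\le(a+\beta-c)/2$ and $e\le1-c$. Condition (ii) says that $a^2+\beta^2/r\le1$. By Cauchy--Schwarz,
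\[
\gamma\le\frac{a+3\beta-c}{2}\le\frac{\sqrt{1+9r}-c}{2}<0.94 .
\]
By the arithmetic--geometric mean inequality,
\[
\gamma\le M\sqrt{1-a^2}+1-c\le\frac{r+1-a^2}{2}+1-c<1.075-\frac{a^2}{2}.
\]
This proves the observation.

Now let $P=(t,v)$ and $Q=(T,V)$ be as in the lemma. Write
\[
\sigma=\sigma(P),\qquad x=x(Q)>T,\qquad w=V/F(x)\in(0,c).
\]
By the choice of $x$,
\begin{equation}\label{eq:sq}
\frac{\sigma(Q)}{F(x)}=\frac{c-w}{x-T}.
\end{equation}
Primes denote the parameters of the new pair. In all three cases its second list is longer than its first, since $t<T<x$, and its first checkpoint is nonfinal. Also $a'\in\{w,aw\}$, so (i) holds.

\subsection*{Case 1: Advance}
Put $p=T/x$. The inequality $F(x)<v+\sigma x$, together with (ii) and Cauchy--Schwarz, gives
\[
\frac1w<a+\frac\beta p\le\sqrt{1+\frac r{p^2}} .
\]
Hence
\[
p<\bar p:=\frac{Mw}{\sqrt{1-w^2}}<\frac{Mc}{r}=\frac cM<1 .
\]

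By \eqref{eq:sq}, condition \eqref{eq:reach} for $Q\oplus x$ reads $1\ge w+(c-w)/(1-p)$. This is equivalent to $p(1-w)\le1-c$. On $[0,1]$, the function $w^2(1-w)/(1+w)$ has its maximum $(5\sqrt5-11)/2$ at $w=(\sqrt5-1)/2$. Therefore
\[
\bar p^{\,2}(1-w)^2=r\,\frac{w^2(1-w)}{1+w}<0.0593<(1-c)^2,
\]
and the extension is valid.

Next, $\beta'=(c-w)(1+p)/(1-p)$ increases with $p$. So (ii) follows from
\begin{equation}\label{eq:adv}
(c-w)\frac{1+\bar p}{1-\bar p}\le M\sqrt{1-w^2}.
\end{equation}
Substitute $w=\bar p/\sqrt{r+\bar p^2}$ and $M\sqrt{1-w^2}=r/\sqrt{r+\bar p^2}$. Then \eqref{eq:adv} becomes
\[
c(1+\bar p)\sqrt{r+\bar p^2}\le r+(1-r)\bar p+\bar p^2 .
\]
Both sides are positive. With $c^2=1-r^2$ and $r=4\sqrt2-5$, the difference of their squares is
\begin{align*}
&\bigl(r+(1-r)\bar p+\bar p^2\bigr)^2-(1-r^2)(1+\bar p)^2(r+\bar p^2)\\
&\quad=r\bigl[r\bar p^4-2(1-r)\bar p^3+(r^2+2r-1)\bar p^2-2r(1-r)\bar p+r^2+r-1\bigr]\\
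&\quad=r\,(\bar p-\sqrt2+1)^2\bigl[r\bar p^2+(14-10\sqrt2)\bar p+9-6\sqrt2\bigr].
\end{align*}
The last quadratic has negative discriminant, so the difference is nonnegative. This proves (ii). The observation gives (iii).

\subsection*{Case 2: Replace}
Condition \eqref{eq:reach} holds because the first test in the loop failed. The second test is exactly (ii) for the pair $(P,P\oplus x)$. The observation gives (iii).

\subsection*{Case 3: Overtake}
Again \eqref{eq:reach} holds for $P\oplus x$. The new pair is $(Q,P\oplus x)$. Since the second test failed,
\[
R:=\frac{\sigma\cdot(t+x)}{F(x)}>d:=M\sqrt{1-a^2w^2}.
\]
We have $(T+t)/(x+t)=\gamma w/R$ and $T/(x+t)=\beta w/R$. By \eqref{eq:sq},
\begin{equation}\label{eq:new}
\beta'=(c-w)\frac{x+t}{x-T}=\frac{c-w}{1-\gamma w/R},\qquad
\gamma'=\beta'\Bigl(1+\frac{\beta w}{R}\Bigr).
\end{equation}
Put $b=M\sqrt{1-a^2}$. Admissibility gives $\gamma/R\le q(a)/d$ and $\beta/R\le b/d$.

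\emph{Reduction to $a^2\le0.27$.}
For fixed $w$, both upper bounds decrease in $a^2$ on $[0.27,c^2]$. For $b/d$ this follows from $w<1$. For $q(a)/d$, the derivative has the sign of
\[
w^2\bigl(q(a)+a^2\bigr)-1<0.57\cdot1.36-1<0 .
\]
In these bounds we may therefore replace $a^2$ by $\min\{a^2,0.27\}$, and we do so from now on. Then $q(a)=0.94$ and $a^2w^2<0.1536$. It follows that
\[
d>0.92M>0.745,\qquad 0.94/d<1/c,\qquad b/d\ge\sqrt{0.73}>0.85 .
\]
In particular $d-0.94w>0$, and \eqref{eq:new} gives
\[
\beta'\le\bar\beta:=\frac{(c-w)d}{d-0.94w},\qquad
\gamma'\le\bar\gamma:=\frac{(c-w)(d+bw)}{d-0.94w}.
\]

\emph{Condition (iii).}
We prove $\bar\gamma\le q(w)$, which is equivalent to
\[
E:=q(w)(d-0.94w)-(c-w)(d+bw)\ge0 .
\]
The expression $E$ increases with $d$ and decreases with $b$. Put $\tau=a^2/0.27\in[0,1]$. Concavity gives $\sqrt{1-y}\ge1-0.08y/0.1536$ on $[0,0.1536]$. The arithmetic--geometric mean inequality gives $b\le0.474(1-a^2)+r/1.896$. Hence
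\[
d\ge0.81-0.114\,\tau w^2,\qquad b\le0.821-0.128\,\tau .
\]
Insert these bounds in $E$, and replace $c$ by the larger number $0.7541$. The resulting lower bound is affine in $\tau$, so it suffices to check $\tau=0$ and $\tau=1$.

If $w^2\le0.27$, then $q(w)=0.94$ and $w<0.52$. Expanding and rounding the coefficients down gives the lower bounds
\begin{align*}
\tau=0:\quad&0.150-0.693w+0.821w^2,\\
\tau=1:\quad&0.150-0.597w+0.671w^2-0.114w^3\ \ge\ 0.150-0.597w+0.611w^2 .
\end{align*}
If $w^2>0.27$, then $q(w)=1.075-w^2/2$, and the lower bounds are
\begin{align*}
\tau=0:\quad&0.259-0.82w+0.416w^2+0.47w^3\ \ge\ 0.1415-0.4675w+0.416w^2,\\
\tau=1:\quad&0.2599-0.7231w+0.2514w^2+0.356w^3+0.057w^4\\
&\qquad\ge\ 0.0839-0.2894w+0.2514w^2 .
\end{align*}
For $\tau=0$ we used the tangent bound $w^3\ge0.75w-0.25$. For $\tau=1$ we used the tangent bounds at $0.6$, namely $w^3\ge1.08w-0.432$ and $w^4\ge0.864w-0.3888$.

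All four resulting quadratics are positive, because their discriminants are negative. In order, the discriminants are at most
\[
0.481-0.492,\qquad 0.357-0.366,\qquad 0.219-0.235,\qquad 0.0838-0.0843 .
\]
Thus $\gamma'\le\bar\gamma\le q(w)$.

\emph{Condition (ii).}
Since $0.94/d<1/c$, we have $\bar\beta\le c$. For $w\le1/3$ this suffices, because $c<M\sqrt{8/9}$.

For $w\ge1/3$, use
\[
\bar\beta=\frac{\bar\gamma}{1+bw/d}\le\frac{q(w)}{1+0.85w}.
\]
It remains to show that $H(w):=M(1+0.85w)\sqrt{1-w^2}\ge q(w)$. The function $H$ is log-concave, so its minimum on an interval is at an endpoint. We have $H(1/3)>0.98$, $H(2/3)>0.94$, and $H(c)>0.87$. On $[1/3,2/3]$ we have $q\le0.94$, and on $[2/3,c]$ we have $q<0.86$. This proves (ii) and completes the proof. \hfill$\square$

\section{Proof for Theorem~\ref{thm:linear}}\label{app:linear}

Rescale so that $\theta=L=1$. Let $R_K$ be the integral over $[0,1]$ of the distance to the first $K$ greedy sources. The difference in the theorem is $R_K-1/(4K)$, so the claimed bound is $4KR_K\le10/9$.

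The sources cut $[0,1]$ into segments. An interior segment of length $\ell$ contributes $\ell^2/4$ to $R_K$, and an end segment contributes $\ell^2/2$. Minimizing these quadratics gives the rules of \cite[Theorem~1]{ttl} and \cite[Proposition~4.1]{bbss}:
\begin{itemize}
\item The first source is $1/2$.
\item An interior segment is best bisected, with gain $\ell^2/8$.
\item An end segment is best cut into an end segment of length $\ell/3$ and an interior segment of length $2\ell/3$, with gain $\ell^2/3$.
\end{itemize}
Thus $R_1=1/4$, $R_2=1/6$, and $R_3=1/12$.

\subsection*{Case 1: $3\le K\le23$}
Taking the gains in decreasing order gives $R_K=(h-K)/g$ on the following ranges.
\[
\begin{array}{c|cccccc}
K&3\text{--}5&5\text{--}7&7\text{--}11&11\text{--}13&13\text{--}15&15\text{--}23\\ \hline
g&72&108&288&648&972&1152\\
h&9&11&53/3&26&65/2&965/27
\end{array}
\]
For $K=3,\dots,7$, the values of $4KR_K$ are $1,\frac{10}9,\frac{10}9,\frac{10}9,\frac{28}{27}$. In the last four columns, $4KR_K\le h^2/g<1.11<10/9$. The last column also gives $R_{17}=253/15552$. This exceeds $243/15552=1/64=1/68+1/1088$.

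\subsection*{Case 2: $K\ge23$}
Let $\lambda\le1/2592$ be the gain of step $K+1$. Every earlier step gained at least $\lambda$, and every current segment offers at most $\lambda$. Assign the number $y=\ell/(2\sqrt\lambda)$ to each interior segment and $y=\ell/\sqrt\lambda$ to each end segment. Put $\phi(y)=(y+1/y)/2$. Summing over the $K-1$ interior and two end segments gives $R_K+\lambda K=\sqrt\lambda\sum\ell\,\phi(y)$. Therefore
\begin{equation}\label{eq:phi}
4KR_K\le\frac{(R_K+\lambda K)^2}{\lambda}=\Bigl(\sum\ell\,\phi(y)\Bigr)^2 .
\end{equation}

The bounds on the gains show that every segment has $y\in[1/\sqrt3,\sqrt3]$, and hence $\phi(y)<1.1548$. They also show that interior segments have $y\le\sqrt2$, and that segments created by bisection have $y\ge1/\sqrt2$. Each segment in $[1/54,53/54]$ either was created by bisection or has length $1/27$. In the latter case $y\ge\sqrt{2592}/54>1/\sqrt2$. So on this interval $y\in[1/\sqrt2,\sqrt2]$ and $\phi(y)<1.0607$.

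Call the segments in $[1/6,5/6]$ central, and those in $[1/18,1/6]\cup[5/6,17/18]$ lateral. Their lengths have the forms $2^{-i}/3$ and $2^{-j}/9$, respectively. The ratio of a central $y$ to a lateral $y$ lies in $[1/2,2]$, so it equals $3/2$ or $3/4$. There are two possibilities.
\begin{itemize}
\item All central segments have $y\in[3/4,4/3]$. Then $\phi\le25/24$ on a total length of $2/3$.
\item Some central segment has $y\notin[3/4,4/3]$. Then every lateral segment has $y\in[8/9,1]$, so $\phi\le145/144$ on a total length of $2/9$.
\end{itemize}
Either possibility saves at least $0.0119$ relative to the bound $1.0607$. Consequently
\[
\sum\ell\,\phi(y)\le1.0607-0.0119+\frac{1.1548-1.0607}{27}<1.053<\sqrt{10/9},
\]
and \eqref{eq:phi} proves the bound.

Finally, the difference never exceeds $1/24$, while $\OPT_K\ge3/4$. The greedy list thus passes the first test of Algorithm~\ref{alg} and is returned. \hfill$\square$

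\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

The targets form three grids, each with $4$ rows and $9$ columns. The grids have total weights $1$, $2.1$, and $2.1$, spread evenly over their cells. A source has $J=1$ on the targets it solves and $J=0$ elsewhere. There are three kinds of source.
\begin{itemize}
\item One special source solves the whole first grid.
\item Four row sources each solve one row in the first two grids.
\item Nine column sources each solve one column in all three grids.
\end{itemize}
Thus $\OPT_1=1$, $\OPT_4\ge3.1$, and $\OPT_9=5.2$. Suppose that an ordering attains more than the fraction $\rho=121/156$ at each of these three budgets.

A single row source has value $0.775<\rho$, and a single column source has value $5.2/9<\rho$. So the special source comes first. Together with $i$ row sources and $j$ column sources, it has value
\[
W(i,j)=1+2.1\Bigl[1-\Bigl(1-\frac i4\Bigr)\Bigl(1-\frac j9\Bigr)\Bigr]+2.1\,\frac j9 .
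\]
At budget $4$, we have $W(1,2)<W(0,3)=W(2,1)=2.4<3.1\rho$. The next three sources must therefore be row sources. At budget $9$, the only remaining possibilities are
\[
W(3,5)=W(4,4)=\frac{121}{30}=5.2\rho .
\]
This contradicts the assumption on the ordering. \hfill$\square$

\end{document}
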